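# Least Squares Temporal Difference Methods Under Adaptive Sampling and Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the off-policy LSTD(λ) algorithm for discounted Markov decision processes (MDP) when the behavior policy depends arbitrarily on the past and its exploration may vanish. The state space is any measurable space, and no recurrence is assumed. Let $\beta$ be the product of λ and the discount factor, let $\gamma_t$ be the stepsizes, and let $R_t$ bound the conditional second moments of the importance sampling ratios. We prove that the algorithm tracks the projected Bellman equation almost surely, for all problems and behavior policies obeying these bounds, if and only if
$$\sum_t \gamma_t^{\log R_t/\log(\beta R_t)}<\infty .$$
Sufficiency holds also for random $\gamma_t$ and $R_t$. With the standard stepsize, the critical growth is $R_t=t^{\log(1/\beta)/\log\log t}$. Convergence in mean has a different threshold, $R_t=t^{o(1)}$, beyond which no estimator is consistent. A truncated version of the algorithm converges almost surely up to this second threshold. We also treat slowly changing target policies.

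**Keywords:** Markov decision processes, temporal difference methods, importance sampling, adaptive sampling, martingales

## 1 Introduction

In off-policy learning, the cost of a "target policy" is estimated from observations produced by a "behavior policy." The behavior policy often belongs to an agent that is itself learning. It then changes in response to the data, and it typically explores less as time goes on. We ask how much of this the least squares temporal difference algorithm, LSTD(λ), can tolerate.

The algorithm is due to Bradtke and Barto [BB96] and Boyan [Boy99], and its off-policy form to Bertsekas and Yu [BY09]. From a single trajectory it builds equations $C_tr+b_t=0$, which are meant to approach the projected multistep Bellman equation
$$\bar C(\xi)r+\bar b(\xi)=0,\qquad r\in\Re^d. \tag{1}$$
Here $\xi$ is the distribution of states that weights the projection. The basic convergence theorem is due to Yu [Yu10, Theorems 3.1 and 3.3]. It assumes a finite state space, a fixed irreducible behavior transition matrix $P$, and a target transition matrix $Q$ absolutely continuous with respect to $P$. It concludes that $(b_t,C_t)\to(\bar b(\xi),\bar C(\xi))$ in mean, and almost surely for the stepsize $1/(t+1)$, where $\xi$ is the invariant distribution of $P$. That paper also treats a compact space model. Among its open problems are random stepsizes, motivated by two-time-scale policy iteration, and non-compact spaces.

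Later work has carried this theory to emphatic and gradient-based algorithms (Yu [Yu15, Yu17]), to history-dependent λ (Yu, Mahmood and Sutton [YMS18]), and to unconstrained stochastic approximation algorithms (Liu, Chen and Zhang [LCZ25]; Mahadevan et al. [MCLZ26]). These analyses keep the behavior policy fixed and use the ergodicity of the Markov chain formed by the states and eligibility traces. Under adaptive sampling there is no such chain.

Changing behavior policies have been studied for other estimators. Munos et al. [MSHB16] allow them for tabular algorithms with truncated ratios, and Zhan et al. [ZHHA21] for contextual bandits. The closest work in spirit is by Armstrong [Arm]. It shows that episodic off-policy Monte Carlo can fail despite infinite exploration, and that it converges if the target policy is followed with probability $1/\log n$ in episode $n$. We know of no previous convergence theorem for off-policy LSTD(λ), with general λ, under adaptive sampling or vanishing exploration.

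We drop the finiteness, Markov and irreducibility assumptions, and we compare $(b_t,C_t)$ with Eq. (1) for the empirical state distribution $\xi_t$. The behavior policy enters only through a bound $R_t$ on the conditional second moment of the importance sampling ratio. If it follows the target policy with probability at least $\epsilon_t$, then $1/\epsilon_t$ is such a bound. Our main result is the series criterion stated in the abstract (Theorems 3.3 and 3.4). For the stepsize $1/(t+1)$, our results combine as follows.

| Growth of $R_t$ | Guarantee over all problems and behavior policies |
|---|---|
| $R_t\le t^{\nu/\log\log t}$, $\nu<\log(1/\beta)$ | LSTD(λ) converges almost surely and in mean. |
| $t^{\log(1/\beta)/\log\log t}\le R_t= t^{o(1)}$ | It converges in mean, but may diverge almost surely. A truncated version converges almost surely. |
| $\limsup_t \log R_t/\log t>0$ | No estimator is consistent, even in probability. |

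In particular, no polynomially decaying exploration schedule is safe. Under such schedules the algorithm can converge almost surely to a wrong equation, which we identify (Prop. 4.2).

Our proofs rest on two facts. The error admits an explicit martingale decomposition that does not involve the behavior policy. The size of the martingale is controlled by a Lyapunov function that is monotone in both the stepsize and $R_t$, which lets both depend on the data. The first fact is an instance of the classical Poisson equation method [BMP90]. The second is the main technical contribution.

Section 2 describes the setting, and Section 3 proves the main theorems. Section 4 treats convergent behavior policies, recovering Yu's theorem for $(b_t,C_t)$, and then the truncated algorithm and changing target policies. Section 5 discusses what remains open.

## 2 Notation and Background

Let $\mathcal I$ be a measurable space and $Q$ the transition kernel of the target policy on $\mathcal I$. The transition cost $g:\mathcal I^2\to\Re$ and the feature map $\phi:\mathcal I\to\Re^d$ are bounded and measurable. Let $\alpha\in(0,1)$ be the discount factor, $\lambda\in(0,1]$, and $\beta=\lambda\alpha$. (For $\lambda=0$ see Remark 3.1.) Put $\bar g(i)=\int g(i,j)Q(i,dj)$ and $Q^{(\lambda)}=\sum_{m\ge0}\beta^mQ^m$. With a prime denoting transposition, the coefficients of Eq. (1) are
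$$\bar b(\xi)=\int\phi\;Q^{(\lambda)}\bar g\;d\xi,\qquad \bar C(\xi)=\int\phi\,\big(Q^{(\lambda)}(\alpha Q-I)\phi\big)'\,d\xi .$$

We observe states $i_t$ and importance sampling ratios $\rho_t\ge0$, adapted to a filtration $\{\mathcal F_t\}$. We write $E_t$ for $E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2.1.** *For every $t\ge0$ and bounded measurable $F$ on $\mathcal I^2$,*
$$E_t\big[\rho_{t+1}F(i_t,i_{t+1})\big]=\int F(i_t,j)\,Q(i_t,dj).$$

**Assumption 2.2.** *$E_t[\rho_{t+1}^2]\le R_t$, where $\{R_t\}$ is finite, adapted and nondecreasing, and $R_0\ge R_*$ for a constant $R_*>\beta^{-2}$.*

**Assumption 2.3.** *The stepsizes $\gamma_t\in(0,1]$ are adapted and nonincreasing, with $\gamma_0=1$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.*

Assumption 2.1 says that the ratios are correct, and it implies $E_t\rho_{t+1}=1$. The condition $R_0\ge R_*$ can always be met by enlarging the bounds.

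**Example 2.1** (Adaptive exploration). In an MDP with states $s_t$ and finitely many actions, let $\mu(u\mid s)$ be the target policy. Draw the action $u_t$ from any $\mathcal F_t$-measurable distribution $\mu_t^o$ with $\mu_t^o(u)\ge\epsilon_t\,\mu(u\mid s_t)$, where $\epsilon_t>0$ is nonincreasing. Then Assumptions 2.1 and 2.2 hold with
$$i_t=(u_{t-1},s_t),\qquad \rho_{t+1}=\mu(u_t\mid s_t)/\mu_t^o(u_t),\qquad R_t=\max\{R_*,1/\epsilon_t\}.$$
The distribution $\mu_t^o$ may depend on the iterates of the algorithm itself. □

Given $(Z_0,b_0,C_0)$, off-policy LSTD(λ) computes for $t\ge1$
$$\begin{aligned}
Z_t&=\beta\rho_tZ_{t-1}+\phi(i_t),\\
b_t&=(1-\gamma_t)b_{t-1}+\gamma_tZ_t\,\rho_{t+1}g(i_t,i_{t+1}),\\
C_t&=(1-\gamma_t)C_{t-1}+\gamma_tZ_t\big(\alpha\rho_{t+1}\phi(i_{t+1})-\phi(i_t)\big)'.
\end{aligned}\tag{2}$$
Following [Yu10], we treat $b_t$ and $C_t$ together as
$$G_t=(1-\gamma_t)G_{t-1}+\gamma_tZ_t\psi_t'.$$
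Here $\psi_t$ is any $\mathcal F_{t+1}$-measurable vector with $\|\psi_t\|\le c(1+\rho_{t+1})$ and $E_t\psi_t=\bar\psi(i_t)$ for a bounded measurable $\bar\psi$. Define
$$v=Q^{(\lambda)}\bar\psi,\qquad G^*(\xi)=\int\phi\,v'\,d\xi .$$
For $b_t$ and $C_t$ we have $\bar\psi=\bar g$ and $\bar\psi=(\alpha Q-I)\phi$, so that $G^*=\bar b$ and $G^*=\bar C$, respectively.

The empirical state distribution and the error of the algorithm are
$$\xi_0=\delta_{i_0},\qquad \xi_t=(1-\gamma_t)\xi_{t-1}+\gamma_t\delta_{i_t},\qquad \Delta_t=G_t-G^*(\xi_t).$$
By convergence of the algorithm we mean $\Delta_t\to0$. This is meaningful even when $\xi_t$ has no limit. If it holds for $b_t$ and $C_t$, and $\bar C(\xi_t)^{-1}$ is eventually bounded, then the solution $r_t$ of $C_tr+b_t=0$ differs by $o(1)$ from the solution of Eq. (1) with $\xi=\xi_t$.

For $R\ge R_*$ let
$$\theta(R)=\frac{\log(1/\beta)}{\log(\beta R)}\in(0,1),\qquad \kappa(R)=1+\theta(R)=\frac{\log R}{\log(\beta R)},$$
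and write $\theta_t=\theta(R_t)$, $\kappa_t=\kappa(R_t)$. For a mean-one variable $\rho$ with values in $\{0,R\}$, this $\kappa$ solves $E(\beta\rho)^\kappa=1$. That is the tail index equation of Kesten [Kes73] and Goldie [Gol91] for linear recursions with i.i.d. coefficients. Their results suggest the exponent but will not be used.

Throughout, $\|\cdot\|$ is the largest absolute value of an entry. The letter $c$ denotes constants that depend only on $\beta$, $R_*$, the dimensions, the initial condition, and the bounds on $\phi$, $\psi_t$ and $\bar\psi$. We use three standard facts; see [HH80, Chap. 2] for the first two and [RS71] for the third.

- **(F1)** A square-integrable martingale converges almost surely (a.s.) on the event that the conditional variances of its increments have a finite sum.
- **(F2)** If $x_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then a.s. $\sum_tx_t$ and $\sum_tE_tx_t$ are both finite or both infinite.
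- **(F3)** If $V_t,A_t,B_t\ge0$ are adapted and $E_tV_{t+1}\le V_t-A_t+B_t$, then $\sum_tA_t<\infty$ a.s. on $\{\sum_tB_t<\infty\}$.

## 3 Main Results

Assumptions 2.1–2.3 are in force throughout this section. After three lemmas, we treat convergence in mean and then almost sure convergence. Each positive result is followed by its converse.

### 3.1 Some Properties of Iterates

Define a scalar trace by
$$W_0=1,\qquad W_{t+1}=\beta\rho_{t+1}W_t+1 .$$
Then $W_t\ge1$, $\|Z_t\|\le cW_t$, $E_tW_{t+1}=\beta W_t+1$ and $EW_t\le1/(1-\beta)$.

**Lemma 3.1.** *Let*
$$D_t=Z_t\big(\psi_t+\beta\rho_{t+1}v(i_{t+1})-v(i_t)\big)',\qquad Y_{t+1}=\beta\rho_{t+1}Z_t\,v(i_{t+1})'.$$
*Then $E_tD_t=0$, $\|D_t\|\le c(1+\rho_{t+1})W_t$, $\|Y_{t+1}\|\le c\rho_{t+1}W_t$, and for $t\ge1$,*
$$\Delta_t=(1-\gamma_t)\Delta_{t-1}+\gamma_t(D_t+Y_t-Y_{t+1}). \tag{3}$$

*Proof.* The function $v$ is bounded, which gives the two bounds. It satisfies $v=\bar\psi+\beta Qv$, so $E_tD_t=0$ by Assumption 2.1. The recursion for $Z_t$ gives $Z_tv(i_t)'=Y_t+\phi(i_t)v(i_t)'$. Hence $D_t+Y_t-Y_{t+1}=Z_t\psi_t'-\phi(i_t)v(i_t)'$, which yields Eq. (3). □

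The variances of $D_t$ can grow exponentially. We measure these increments instead with the function
$$f_R(x)=x\min\{1,Rx\},\qquad x\ge0 .$$

**Lemma 3.2.** *Let $X_t\ge0$ be adapted and integrable, and let $x_t$ be $\mathcal F_{t+1}$-measurable with $\|x_t\|\le c(1+\rho_{t+1})X_t$.*

*(i) The series $\sum_t(x_t-E_tx_t)$ converges a.s. on $\{\sum_tf_{R_t}(X_t)<\infty\}$.*

*(ii) With $S=\sum_{k=1}^tEf_{R_k}(X_k)$, we have $E\big\|\sum_{k=1}^t(x_k-E_kx_k)\big\|\le c(\sqrt S+S)$.*

*Proof.* We may assume that $x_t$ is scalar and $|x_t|\le(1+\rho_{t+1})X_t$. Write $x_t=y_t+z_t$ with $y_t=x_t\mathbf 1\{|x_t|\le1\}$. Then
$$E_ty_t^2+E_t|z_t|=E_t\min\{x_t^2,|x_t|\}\le\min\{4R_tX_t^2,\,2X_t\}\le4f_{R_t}(X_t).$$
On the event in (i), $\sum_t(y_t-E_ty_t)$ converges by (F1), $\sum_tE_t|z_t|$ is finite, and only finitely many $z_t$ are nonzero by (F2). This proves (i). For (ii), the centered sum of the $y_k$ has $L^2$ norm at most $2\sqrt S$, and that of the $z_k$ has $L^1$ norm at most $8S$. □

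The next lemma is the key estimate. Its constants stay bounded as $R\to\infty$, although $\kappa(R)\to1$.

**Lemma 3.3.**

*(i) If $\{R_t\}$ is deterministic, then $Ef_{R_t}(aW_t)\le c\,a^{\kappa_t}$ for all $a>0$ and $t\ge0$.*

*(ii) There is a function $V(a,R,w)$ on $(0,1]\times[R_*,\infty)\times[1,\infty)$, nondecreasing in $a$ and nonincreasing in $R$, such that for every $\mathcal F_t$-measurable $a\in(0,1]$,*
$$E_tV(a,R_t,W_{t+1})\le V(a,R_t,W_t)-f_{R_t}(aW_t)+c\,a^{\kappa_t}. \tag{4}$$
*Moreover, for a function $e$ with $0\le e(R)\le c$,*
$$0\le V(a,R,w)-e(R)\le c\,aw. \tag{5}$$

*Proof.* *Step 1: a one-step inequality.* Let $u$ be concave and nondecreasing on $[0,\infty)$, with $u(0)=0$. Since $u(x)/x$ is nonincreasing, $y\,u(y+a)\le(y+a)u(y)$ for $y\ge0$. Hence
$$(y+a)u(y+a)\le y\,u(y)+2a\,u(y+a).$$
Put $x=aW_t$ and $y=\beta\rho_{t+1}x$, so that $y+a=aW_{t+1}$. Let $R\ge R_t$. Jensen's inequality for the conditional probability with density $\rho_{t+1}$ gives
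$$E_t[\rho_{t+1}u(\beta\rho_{t+1}x)]\le u\big(\beta x\,E_t\rho_{t+1}^2\big)\le u(\beta Rx).$$
The ordinary Jensen inequality gives $E_tu(aW_{t+1})\le u(2x)\le2u(x)$. Therefore
$$E_t\big[aW_{t+1}\,u(aW_{t+1})\big]\le\beta x\,u(\beta Rx)+4a\,u(x). \tag{6}$$

*Step 2: the choice of $u$.* Define
$$u_m(x)=\beta^m\min\{1,(\beta R)^mRx\},\qquad U_R=\sum_{m\ge0}u_m .$$
These functions satisfy the hypotheses of Step 1. Also $xu_0(x)=f_R(x)$ and $\beta u_m(\beta Rx)=u_{m+1}(x)$. With $\theta=\theta(R)$, we claim that
$$U_R(x)\le c_0\,x^{\theta},\qquad c_0=\beta^{-2}\Big(\frac1{1-\beta}+\frac1{1-(\beta^2R_*)^{-1}}\Big). \tag{7}$$
Let $x>0$, and let $N\ge0$ be the least integer with $(\beta R)^NRx\ge1$. Since $(\beta R)^\theta=1/\beta$, we have $\beta^N\le(Rx)^\theta$. So the terms with $m\ge N$ sum to at most $(Rx)^\theta/(1-\beta)$. The terms with $m<N$, if any, form a geometric progression with ratio $\beta^2R\ge\beta^2R_*>1$. The last of them is
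$$\beta^{N-1}(\beta R)^{N-1}Rx\le\beta^{N-1}\big((\beta R)^{N-1}Rx\big)^\theta=(Rx)^\theta .$$
Finally $R^\theta=\beta^{-1-\theta}\le\beta^{-2}$, and Eq. (7) follows.

*Step 3: proof of (i).* Take $R=R_t$ and let $T_{m,k}=E[aW_k\,u_m(aW_k)]$. By Eq. (6) and $u_m(aW_k)\le W_ku_m(a)$,
$$T_{m,k+1}\le T_{m+1,k}+\frac{4a\,u_m(a)}{1-\beta},\qquad k<t .$$
Since $T_{t,0}=a\,u_t(a)$, iteration gives $T_{0,t}\le4a\,U_R(a)/(1-\beta)$. Now apply Eq. (7).

*Step 4: proof of (ii).* Let $c_1=4c_0/(1-\beta)$. With $\theta=\theta(R)$, define
$$H(a,\theta,w)=a^{1+\theta}\,\frac{w^\theta-1}{\theta}=a\int_a^{aw}y^{\theta-1}dy,\qquad e(R)=\frac1{R-1}+c_1\theta,$$
$$V(a,R,w)=aw\,U_R(aw)+c_1H(a,\theta,w)+e(R).$$
Monotonicity in $a$ is clear. Eq. (5) follows from $U_R\le1/(1-\beta)$ and $0\le H\le aw$.

For the drift, take $R=R_t$. By Eqs. (6) and (7),
$$E_t\big[aW_{t+1}U_R(aW_{t+1})\big]\le aW_tU_R(aW_t)-f_R(aW_t)+4c_0a^{1+\theta}W_t^\theta .$$
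Since $H$ is concave in $w$ and $W_t\ge1$,
$$E_tH(a,\theta,W_{t+1})-H(a,\theta,W_t)\le a^{1+\theta}W_t^{\theta-1}(\beta W_t+1-W_t)\le a^{1+\theta}\big(1-(1-\beta)W_t^\theta\big).$$
Add $c_1$ times the second inequality to the first. The terms in $W_t^\theta$ cancel, leaving Eq. (4).

It remains to prove monotonicity in $R$. With $A_m=\beta^mR^{m+1}$,
$$xU_R(x)+\frac1{R-1}=\sum_{m\ge0}\beta^m\Big(\min\{x,A_mx^2\}+\frac1{A_m}\Big).$$
Each bracket is nonincreasing in $A_m$, because its right derivative is $x^2\mathbf 1\{A_mx<1\}-A_m^{-2}\le0$. Next,
$$\frac{\partial H}{\partial\theta}=a\int_a^{aw}y^{\theta-1}\log y\,dy\ \ge\ -a\int_a^1\frac{\log(1/y)}y\,dy=-\frac{a\log^2a}2\ \ge-1 .$$
Thus $H+\theta$ is nondecreasing in $\theta$, and therefore nonincreasing in $R$. □

**Remark 3.1.** The convergence proofs below use the trace only through Lemma 3.1. Its bounds persist if $W_t$ is defined with any number in $(0,1)$ that is at least $\lambda\alpha$. Theorems 3.1 and 3.3 therefore cover $\lambda=0$, with $R_*$ and $\kappa$ defined from an arbitrary $\beta\in(0,1)$. □

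### 3.2 Convergence in Mean

Write $\Pi_{k,t}=\prod_{j=k+1}^t(1-\gamma_j)$ and $\omega_{k,t}=\gamma_k\Pi_{k,t}$. Then $\sum_{k=0}^t\omega_{k,t}=1$, and $\Pi_{k,t}\to0$ for each fixed $k$.

**Theorem 3.1.** *Let $\{\gamma_t\}$ and $\{R_t\}$ be deterministic.*

*(i) If $\log R_t=o(\log(1/\gamma_t))$, then $E\|G_t-G^*(\xi_t)\|\to0$.*

*(ii) If $\gamma_t=1/(t+1)$, then for all $t$,*
$$E\|G_t-G^*(\xi_t)\|\le c\,(t+1)^{-\log(1/\beta)/\log R_t}.$$

*Proof.* By Eq. (3), the sequence $\tilde\Delta_t=\Delta_t+\gamma_tY_{t+1}$ satisfies
$$\tilde\Delta_t=(1-\gamma_t)\tilde\Delta_{t-1}+\gamma_tD_t+(\gamma_t-\gamma_{t-1}+\gamma_t\gamma_{t-1})Y_t .$$
Since $E\|Y_t\|\le c$,
$$E\|\Delta_t\|\le E\Big\|\sum_{k=1}^t\omega_{k,t}D_k\Big\|+c\Big[\gamma_t+\Pi_{0,t}+\sum_{k=1}^t\Pi_{k,t}\,|\gamma_k-\gamma_{k-1}+\gamma_k\gamma_{k-1}|\Big].$$
The bracket tends to zero: $\sum_k\Pi_{k,t}(\gamma_{k-1}-\gamma_k)\to0$ by dominated convergence, and $\sum_k\omega_{k,t}\gamma_{k-1}\to0$ because $\gamma_k\to0$. For $\gamma_t=1/(t+1)$ the bracket equals $2/(t+1)$.

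For $s>0$, apply Lemmas 3.2(ii) and 3.3(i) with $X_k=s\,\omega_{k,t}W_k$. This gives
$$E\Big\|\sum_{k=1}^t\omega_{k,t}D_k\Big\|\le\frac cs\big(\sqrt S+S\big),\qquad S=\sum_{k=1}^t(s\,\omega_{k,t})^{\kappa_k}.$$
For (i) take $s=1$. The hypothesis implies $\gamma_k^{\theta_k}\to0$, so $S\le\sum_k\omega_{k,t}\gamma_k^{\theta_k}\to0$.

For (ii) take $s=(t+1)^{1-1/\kappa_t}$. Since $\omega_{k,t}=1/(t+1)$ and $\kappa_k\ge\kappa_t$, we have $S\le1$. Finally, $1-1/\kappa_t=\log(1/\beta)/\log R_t$. □

For the standard stepsize, no other algorithm can do with a weaker condition than (i). By an *estimator* we mean any measurable function of the states, ratios and costs observed up to time $t+1$. It may use full knowledge of $Q$, $\phi$ and the behavior policy. The proof adapts the familiar "combination lock" example. Related lower bounds for stationary, partially observed models are given by Hu and Wager [HW21].

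**Theorem 3.2.** *Let $\gamma_t=1/(t+1)$ and let $\{R_t\}$ be deterministic. There exist a countable space $\mathcal I$, a kernel $Q$, a feature $\phi\in\{0,1\}$, a behavior policy with $\rho_{t+1}\le R_t$, and a prior distribution on cost functions with $|g|\le1$, such that all estimators $\hat b_t$ satisfy*
$$\mathbf P\Big(|\hat b_t-\bar b(\xi_t)|\ge\delta\,t^{-\log(1/\beta)/\log R_{t/2}}\Big)\ge\delta,\qquad t=2,4,8,\ldots, \tag{8}$$
*where $\delta>0$ depends only on $\beta$. If $\log R_t\ne o(\log t)$, then for every sequence of estimators there is a cost function for which $\hat b_t-\bar b(\xi_t)$ does not tend to zero in probability.*

*Proof.* The states are pairs $(j,m)$ of nonnegative integers, with $i_0=(0,0)$ and $\phi(j,m)=\mathbf 1\{m=0\}$. The target policy moves from $(j,m)$ to $(j,m+1)$. At time $s$ the behavior policy makes this move with probability $1/R_s$, independently of the past, and then $\rho_{s+1}=R_s$. Otherwise it moves to $(\lceil\log_2(s+1)\rceil,0)$, and $\rho_{s+1}=0$.

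Let $q=1-\beta^2$. For $j\ge1$ and $t=2^j$, put
$$M_j=\big\lceil\log(2t/q)/\log R_{t/2}\big\rceil .$$
Transitions out of $(j,M_j)$ cost $\sigma_j$, where the $\sigma_j$ are independent uniform signs. All other costs are zero. The trajectory is independent of the signs.

Fix $t=2^j$, and let $n$ be the number of visits to $(j,0)$. These occur only at times in $(t/2,t]$, and each such time is a visit with probability at least $q$. From $n\le t/2$ and $En\ge qt/2$ we get $\mathbf P(n\ge qt/4)\ge q/2$. The probability that $(j,M_j)$ is ever visited is at most $(t/2)R_{t/2}^{-M_j}\le q/4$.

Thus, with probability at least $q/4$, both $n\ge qt/4$ and $\sigma_j$ is unobserved. On this event, reversing $\sigma_j$ leaves $\hat b_t$ unchanged and changes $\bar b(\xi_t)$ by
$$2\beta^{M_j}n/(t+1)\ge q\beta^{M_j}/4 .$$
So the error is at least $q\beta^{M_j}/8$ with probability at least $q/8$. Since $R_{t/2}>\beta^{-2}$,
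$$\beta^{M_j}\ge\beta\sqrt{q/2}\;t^{-\log(1/\beta)/\log R_{t/2}},$$
which proves Eq. (8).

If $\log R_t\ne o(\log t)$, then by monotonicity $\log t/\log R_{t/2}$ is bounded along an infinite set of powers of two. Convergence in probability for every sign sequence would then contradict Eq. (8), by dominated convergence. □

In this example $\bar C(\xi_t)=-\int\phi\,d\xi_t\in[-1,0)$ is known from the data. The lower bound therefore applies also to estimating the solution of Eq. (1).

### 3.3 Almost Sure Convergence

In the next theorem both $\gamma_t$ and $R_t$ may be random.

**Theorem 3.3.** *Under Assumptions 2.1–2.3, for every initial condition,*
$$G_t-G^*(\xi_t)\to0\quad\text{a.s. on the event}\quad\Big\{\sum_t\gamma_t^{\log R_t/\log(\beta R_t)}<\infty\Big\}.$$

*Proof.* We work on the stated event and discard null sets. Call a sequence $\{x_t\}$ *negligible* if the solutions of $s_t=(1-\gamma_t)s_{t-1}+x_t$ tend to zero. Negligible sequences form a vector space, and the following two tests apply.

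(a) If $\sum_tx_t$ converges, then $\{x_t\}$ is negligible. Indeed, $\tau_t=\sum_{k>t}x_k\to0$, and
$$s_t+\tau_t=(1-\gamma_t)(s_{t-1}+\tau_{t-1})+\gamma_t\tau_{t-1}.$$

(b) Suppose that for every $\delta>0$ there is a negligible scalar sequence $\{y_t\}$ with $\|x_t\|\le\delta\gamma_t+y_t$ for all large $t$. Then $\{x_t\}$ is negligible, since comparison gives $\limsup_t\|s_t\|\le\delta$.

*Step 1: the martingale terms.* Let $V_t=V(\gamma_t,R_t,W_t)$. By the monotonicity in Lemma 3.3(ii), $V_{t+1}\le V(\gamma_t,R_t,W_{t+1})$. Hence Eq. (4) gives
$$E_tV_{t+1}\le V_t-f_{R_t}(\gamma_tW_t)+c\gamma_t^{\kappa_t}.$$
By (F3), $\sum_tf_{R_t}(\gamma_tW_t)<\infty$. In particular $\gamma_tW_t\to0$. By Lemma 3.2(i), for $\mathcal F_{t+1}$-measurable $x_t$,
$$\|x_t\|\le c(1+\rho_{t+1})\gamma_tW_t\ \text{ for all }t\quad\Longrightarrow\quad\sum_t(x_t-E_tx_t)\ \text{converges}. \tag{9}$$

The input to recursion (3) can be written as
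$$\gamma_tD_t+(\gamma_tY_t-\gamma_{t+1}Y_{t+1})-(\gamma_t-\gamma_{t+1})Y_{t+1}.$$
The first term has a convergent sum by Eq. (9). So does the second, since $\|\gamma_tY_t\|\le c\gamma_tW_t\to0$. It remains to show that
$$\eta_t=(\gamma_t-\gamma_{t+1})\rho_{t+1}W_t$$
is negligible. For deterministic stepsizes this follows from $\sum_tE\eta_t<\infty$. Random stepsizes may drop exactly when the trace is large, and they need a further argument.

*Step 2: the stepsize changes.* Put $a_t=\sqrt{\gamma_t}$. For $y\ge0$ we have $y\le1/a_t+y\min\{1,a_ty\}$. Hence
$$\eta_t\le2(a_t-a_{t+1})+x_t,\qquad x_t=\gamma_t\rho_{t+1}W_t\min\{1,a_t\rho_{t+1}W_t\}.$$
The first term is summable, Eq. (9) applies to $x_t$, and $E_tx_t\le a_tf_{R_t}(a_tW_t)$. So it suffices to prove that $a_tf_{R_t}(a_tW_t)$ is negligible.

We use the same Lyapunov function at the scale $a_t$. Let
$$\Gamma_t=a_tV(a_t,R_t,W_t),\qquad \Gamma_t^+=a_tV(a_t,R_t,W_{t+1})\ge\Gamma_{t+1}.$$
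By Eq. (4),
$$0\le a_tf_{R_t}(a_tW_t)\le(\Gamma_t-\Gamma_{t+1})+(\Gamma_t^+-E_t\Gamma_t^+)+c\gamma_t^{1+\theta_t/2}.$$
By Eq. (5), $0\le\Gamma_t\le c(a_t+\gamma_tW_t)\to0$, so the first term has a convergent sum. Also by Eq. (5),
$$|\Gamma_t^+-a_te(R_t)|\le c\gamma_tW_{t+1}\le c(1+\rho_{t+1})\gamma_tW_t .$$
As $a_te(R_t)$ is $\mathcal F_t$-measurable, the second term has a convergent sum by Eq. (9). For the third term, $\gamma_t^{1+\theta_t/2}\le\delta\gamma_t+\gamma_t^{\kappa_t}/\delta$ for every $\delta>0$. Tests (a) and (b) complete the proof. □

The series condition is necessary for every pair of schedules. Failure occurs in a two-state problem whose cost function the features represent exactly.

**Theorem 3.4.** *Let $\{\gamma_t\}$ and $\{R_t\}$ be deterministic, with $\sum_t\gamma_t^{\kappa_t}=\infty$. Let $\mathcal I=\{0,1\}$, $Q(i,\{1\})=1$, $\phi\equiv1$, $g\equiv1$, $i_0=0$ and $(Z_0,b_0,C_0)=(1,0,0)$. There is a behavior policy with $\rho_{t+1}\le R_t$ under which, almost surely, $\limsup_tb_t=\infty$, and no sequence of solutions $r_t$ of $C_tr+b_t=0$ converges to the solution $1/(1-\alpha)$ of Eq. (1).*

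*Proof.* Define $S_s=\sum_{k=0}^s\gamma_k^{\kappa_k}\ge1$ and
$$K_s=2\min\{\sqrt{S_s},\,1/\gamma_s\},\qquad N_s=\Big\lceil\frac{\log(K_s/\gamma_s)}{\log(\beta R_s)}\Big\rceil,\qquad p_s=\beta\,(\gamma_s/K_s)^{1/N_s}.$$
Then $2\le K_s\to\infty$ and $1/R_s\le p_s<\beta$. At time $t$, the behavior policy moves to state 1 with probability $p_s$, where $s\le t$ is the time of the latest visit to state 0. Thus $\rho_{t+1}=i_{t+1}/p_s\le R_s\le R_t$.

Call a visit to 0 at time $s\ge1$ *successful* if the next $N_s$ states all equal 1. Given $\mathcal F_s$, this has probability
$$\pi_s=p_s^{N_s}=\beta^{N_s}\,\frac{\gamma_s}{K_s}\ \ge\ \beta\Big(\frac{\gamma_s}{K_s}\Big)^{\kappa_s}\ \ge\ \frac{\beta\,\gamma_s^{\kappa_s}}{4S_s}.$$
Since $Z_s\ge1$ and all terms in $b_t$ are nonnegative, success implies
$$b_{s+N_s-1}\ge\gamma_{s+N_s}(\beta/p_s)^{N_s}=K_s\,\gamma_{s+N_s}/\gamma_s . \tag{10}$$

Let $\mathcal T=\{s\ge1:\gamma_{s+N_s}\ge\gamma_s/2\}$. For each $j\ge0$, the times $s$ with $2^{-j-1}<\gamma_s\le2^{-j}$ form a finite interval on which $N_s\le c(j+1)$. All but the last $c(j+1)$ positive times in this interval lie in $\mathcal T$. Hence $\sum_{s\notin\mathcal T}\gamma_s<\infty$. On the other hand, $\sum_s\gamma_s^{\kappa_s}/S_s=\infty$, because the sum over $m<s\le n$ is at least $1-S_m/S_n$. Therefore $\sum_{s\in\mathcal T}\pi_s=\infty$.

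Since $\mathbf P(i_s=0\mid\mathcal F_{s-1})\ge1-\beta$, (F2) gives $\sum_{s\in\mathcal T}\pi_s\mathbf 1\{i_s=0\}=\infty$ a.s. The success of a visit is determined by the time of the next visit to 0. Applying (F2) along the successive visit times, we obtain infinitely many successful visits at times in $\mathcal T$. By Eq. (10), $\limsup_tb_t=\infty$.

For the last claim, write $C_t=\alpha b_t-A_t$, where
$$A_t=\sum_{k=1}^t\omega_{k,t}Z_k,\qquad b_t=\sum_{k=1}^t\omega_{k,t}\rho_{k+1}Z_k .$$
Fix $\tilde\beta\in(\beta,1)$. We have $Z_k=1+\beta\rho_kZ_{k-1}$ and $(1-\gamma_k)\omega_{k,t}\le\omega_{k-1,t}$. As $\gamma_k\to0$, it follows that $A_t\le1+\tilde\beta b_t+o(1)$. Hence $\liminf_tA_t/b_t<1$. But $C_tr_t+b_t=0$ and $r_t\to1/(1-\alpha)$ would imply $A_t/b_t=\alpha+1/r_t\to1$. □

**Corollary 3.1.** *For deterministic $\{\gamma_t\}$ and $\{R_t\}$, LSTD(λ) converges a.s. for all problems and behavior policies satisfying Assumptions 2.1 and 2.2 if and only if $\sum_t\gamma_t^{\kappa_t}<\infty$. When $\gamma_t=1/(t+1)$ and $R_t=t^{\nu/\log\log t}$ for large $t$, with $\nu>0$, this holds if and only if $\nu<\log(1/\beta)$.*

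*Proof.* The first statement combines Theorems 3.3 and 3.4. In the special case,
$$\theta_t\log(t+1)=\nu^{-1}\log(1/\beta)\log\log t+o(1),$$
so $\gamma_t^{\kappa_t}\sim t^{-1}(\log t)^{-\log(1/\beta)/\nu}$. □

## 4 Applications and Extensions

### 4.1 Convergent Behavior Policies

When the behavior policy settles down, the tracking results become convergence to a fixed equation.

**Proposition 4.1.** *Let $\mathcal I$ be a compact metric space. Let $P$ be a transition kernel that preserves continuity of functions and has a unique invariant distribution $\xi$. Suppose that Assumption 2.3 holds, that $\sum_t\gamma_t^2<\infty$ a.s., and that for each continuous $F$,*
$$E_tF(i_{t+1})-PF(i_t)\to0\quad\text{a.s.}$$
*Then $\xi_t\to\xi$ weakly, a.s. If $\phi v'$ is continuous, $G^*(\xi_t)$ may be replaced by $G^*(\xi)$ in Theorems 3.1(i) and 3.3.*

*Proof.* For continuous $F$,
$$\gamma_t(F-PF)(i_t)=\gamma_t\big(F(i_t)-F(i_{t+1})\big)+\gamma_t\big(F(i_{t+1})-E_tF(i_{t+1})\big)+o(\gamma_t).$$
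The first term has a convergent sum by Dirichlet's test, and the second by (F1). So the left side is negligible, that is, $\int(F-PF)\,d\xi_t\to0$. Almost surely this holds for all $F$ in a countable dense set. Every weak limit point of $\{\xi_t\}$ is then invariant, and so equals $\xi$. Compactness gives $\xi_t\to\xi$. Finally, $G^*(\xi_t)\to G^*(\xi)$ a.s., and in mean by boundedness. □

For a fixed irreducible $P$ on a finite space, with $Q$ absolutely continuous with respect to $P$, we can take $R_t$ constant. Then $\sum_t(t+1)^{-\kappa_t}<\infty$, and we recover the convergence of $(b_t,C_t)$ proved in [Yu10]. In the compact model of that paper the ratios are bounded and $\phi v'$ is continuous. There we obtain a.s. convergence from every initial state, whereas [Yu10, Prop. 4.4] gives it from $\xi$-almost every one.

Proposition 4.1 does not require absolute continuity with respect to the limit $P$. The limiting policy may never take the target's actions, provided it is approached slowly enough. The next result shows what happens at polynomial speed.

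**Proposition 4.2.** *Let $\mathcal I$ be finite, let $P$ have a unique invariant distribution $\xi$, and suppose $p_{ij}q_{ij}=0$ for all $i,j$. Let the behavior transition matrix at time $t$ be $(1-\epsilon_t)P+\epsilon_tQ$, where $\epsilon_t=(t+2)^{-\nu}$ and $\frac1{M+1}<\nu<\frac1M$ for an integer $M\ge1$. Let $\rho_{t+1}$ be the likelihood ratio and $\gamma_t=1/(t+1)$. Then almost surely*
$$b_t\to\int\phi\sum_{m<M}\beta^mQ^m\bar g\;d\xi,\qquad C_t\to\int\phi\Big(\sum_{m<M}\beta^mQ^m(\alpha Q-I)\phi-\beta^MQ^M\phi\Big)'d\xi .$$

*Proof.* Given $\mathcal F_t$, the ratio $\rho_{t+1}$ equals $1/\epsilon_t$ with probability $\epsilon_t$ and is zero otherwise. Since $\sum_t\epsilon_t^{M+1}<\infty$, a.s. only finitely many products of $M+1$ consecutive ratios are nonzero. Write $L_s^t=\rho_{s+1}\cdots\rho_t$, with $L_t^t=1$. For all large $t$,
$$Z_t=\sum_{m\le M}\beta^mL_{t-m}^t\phi(i_{t-m}),\qquad \rho_{t+1}Z_t=\sum_{m<M}\beta^mL_{t-m}^{t+1}\phi(i_{t-m}). \tag{11}$$

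For $n\le M$ and a function $F$ on $\mathcal I^{n+1}$, let $X_s=L_s^{s+n}F(i_s,\ldots,i_{s+n})$. Then $EX_s^2=O(s^{\nu M})$, so $\sum_sEX_s^2/s^2<\infty$. Apply (F1) and Kronecker's lemma on each residue class modulo $M$ to get $t^{-1}\sum_{s\le t}(X_s-E_sX_s)\to0$.

By Assumption 2.1, $E_sX_s$ is the expectation of $F$ under the target chain started at $i_s$. By Prop. 4.1, its time average converges to the same expectation with initial distribution $\xi$. Substituting Eq. (11) in Eq. (2) and applying this to each term gives the result. □

For example, with $\phi\equiv g\equiv1$ the true cost is $1/(1-\alpha)$, while
$$r_t\to\Big(1-\alpha+\frac{\beta^M(1-\beta)}{1-\beta^M}\Big)^{-1}\quad\text{a.s.}$$

### 4.2 A Truncated Algorithm

A small change to the algorithm closes the gap between the two thresholds. Let $\gamma_t=1/(t+1)$, $K_t=(t+1)^{1/4}$, $\hat W_0=1$, and
$$\hat\rho_{t+1}=\min\{\rho_{t+1},K_t/\hat W_t\},\qquad \hat W_{t+1}=\beta\hat\rho_{t+1}\hat W_t+1 .$$
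Let $(\hat Z_t,\hat b_t,\hat C_t)$ be given by Eq. (2) with $\hat\rho$ in place of $\rho$. This needs no knowledge of $R_t$.

Truncation at a growing level is a known device in importance sampling [Ion08]. Fixed-level truncation for LSTD(λ) appears in [Yu10, Remark 3.4], and trace-dependent bounding in [YMS18]; both generally change the limit. Define
$$h_t=\max_{k\le t}E_k\big[\rho_{k+1}\log^+\rho_{k+1}\big].$$
For likelihood ratios this is, up to $1/e$, the largest one-step Kullback–Leibler divergence of the target from the behavior policy. The condition below parallels the role of that divergence for independent samples [CD18]. Under Assumption 2.2, Jensen's inequality gives $h_t\le\log(1+R_t)$.

**Proposition 4.3.** *Under Assumption 2.1 alone, $\hat b_t-\bar b(\xi_t)\to0$ and $\hat C_t-\bar C(\xi_t)\to0$ a.s. on $\{h_t=o(\log t)\}$.*

*Proof.* Write $\langle x\rangle_t=(t+1)^{-1}\sum_{k=1}^tx_k$. If $x_k$ is $\mathcal F_{k+1}$-measurable and $\|x_k\|\le cK_k\log(k+2)$, then (F1) and Kronecker's lemma give
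$$(t+1)^{-1}\sum_{k=1}^t(x_k-E_kx_k)\to0\quad\text{a.s.} \tag{12}$$

We have $\hat\rho_{t+1}\hat W_t\le K_t$, $\hat W_t\le2K_t$ and $\|\hat Z_t\|\le c\hat W_t$. Identity (3) is algebraic, so it holds for the truncated iterates, with $\hat D_t$ and $\hat Y_{t+1}$ bounded by $cK_t$. Replacing $\hat\rho_{t+1}$ by $\rho_{t+1}$ in $\hat D_t$ gives a term of conditional mean zero. Hence
$$\|E_t\hat D_t\|\le c\,\ell_t,\qquad \ell_t=E_t\big[(\rho_{t+1}\hat W_t-K_t)^+\big].$$
The $\hat Y$ terms telescope. By Eq. (12), it suffices to show that $\langle\ell\rangle_t\to0$.

Let $\Lambda_t=\hat W_t\log\hat W_t$. Then
$$E_t\big[\rho_{t+1}\hat W_t\log^+(\rho_{t+1}\hat W_t)\big]\le\Lambda_t+h_t\hat W_t. \tag{13}$$
Using $\hat\rho\le\rho$ and $(y+1)\log(y+1)\le y\log^+y+2y$, we obtain
$$E_t\hat W_{t+1}\le\beta\hat W_t+1,\qquad E_t\Lambda_{t+1}\le\beta\Lambda_t+(h_t+2)\hat W_t .$$
Average these inequalities and apply Eq. (12) to $\hat W_{k+1}$ and $\Lambda_{k+1}$. This gives $\langle\hat W\rangle_t=O(1)$, and then $\langle\Lambda\rangle_t=O(1+h_t)$.

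By Eq. (13), $\ell_k\le(\Lambda_k+h_k\hat W_k)/\log K_k$. Use this bound for $k>\sqrt t$, and $\ell_k\le\hat W_k\le2K_t$ for $k\le\sqrt t$. It follows that
$$\langle\ell\rangle_t=O(t^{-1/4})+O\big((1+h_t)/\log t\big)\to0. \qquad\square$$

Thus the truncated algorithm converges almost surely whenever $R_t=t^{o(1)}$. By Theorem 3.2, these are exactly the schedules for which any estimator is consistent on all problems.

### 4.3 Slowly Changing Target Policies

In two-time-scale policy iteration the target policy changes too. Let $Q_t$ be an $\mathcal F_t$-measurable random kernel, and let $\bar b(\xi;Q_t)$ and $\bar C(\xi;Q_t)$ be the corresponding coefficients of Eq. (1).

**Proposition 4.4.** *Let Assumptions 2.1–2.3 hold, with $Q_t$ in place of $Q$ at time $t$. Suppose that a.s. $\sum_t\gamma_t^{\kappa_t}<\infty$ and*
$$\sup_i\|Q_t(i,\cdot)-Q_{t-1}(i,\cdot)\|_{TV}=o(\gamma_t).$$
*Then $b_t-\bar b(\xi_t;Q_t)\to0$ and $C_t-\bar C(\xi_t;Q_t)\to0$ a.s.*

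*Proof.* Form $\bar\psi_t$ and $v_t$ from $Q_t$. They are uniformly bounded, and subtracting the equations $v_t=\bar\psi_t+\beta Q_tv_t$ at consecutive times gives $\sup_i\|v_t(i)-v_{t-1}(i)\|=o(\gamma_t)$. Define $D_t$, $Y_{t+1}$ and $\Delta_t$ with $v_t$ in place of $v$. Lemma 3.1 remains true, except that the right side of Eq. (3) gains the terms
$$\gamma_t\beta\rho_tZ_{t-1}\big(v_t(i_t)-v_{t-1}(i_t)\big)'-(1-\gamma_t)\int\phi\,(v_t-v_{t-1})'\,d\xi_{t-1}.$$
Their norm is $o(\gamma_t)(\gamma_tW_t+1)$. The proof of Theorem 3.3 shows that $\gamma_tW_t\to0$ and that the original input is negligible. The new terms are $o(\gamma_t)$, so they are negligible as well. □

## 5 Discussion

The convergence of off-policy LSTD(λ) does not depend on the ergodicity of the sampling process. Ergodicity serves only to identify the limiting projection weights. What matters is the growth of the importance sampling ratios relative to the stepsizes, and Corollary 3.1 determines exactly how much growth is allowed.

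The scope of the results is limited in three ways. First, the converse theorems concern guarantees over all behavior policies with given bounds $R_t$, and a particular policy may do better. Second, we allow non-compact spaces but assume bounded features and costs. Third, we treat statistics that are linear in the trace, as $b_t$ and $C_t$ are. We do not extend the results of [Yu10] on the invariant law of the traces and on general Lipschitz functions of them, whose limits depend on the behavior policy through more than $\xi$.

Two questions seem natural next. One is to find a sharp criterion for unbounded features and costs. The other is whether the same exploration threshold governs gradient-based temporal difference algorithms under adaptive sampling.
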